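# Testing for a continuous treatment effect under unknown interference with limited total spillover

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of a flat dose-response curve usually assume that no unit's dose affects another unit's outcome. We show that this assumption can be greatly weakened without knowing who affects whom. Suppose that outcomes are bounded and that doses are unconfounded and independent given covariates, with densities bounded above and below. Suppose also that redrawing one unit changes the other outcomes by a total of at most $D\in[1,\sqrt n]$, both at the doses received and at any fixed dose. Every outcome may depend on all $n$ doses.

We study a series version of the doubly robust test of Doss et al. (2022), with $k\to\infty$ terms and $k^3\log^2n\le n$. Under regularity and product-bias conditions on the nuisance fits, the ordinary wild bootstrap has asymptotically exact level, and the local power formula for independent data holds, whenever $D=o(k^{1/4})$. This threshold is sharp. With known dose densities, the minimax separation rate over Hölder curves of order $s>5/4$ is $n^{-2s/(4s+1)}+D/\sqrt n$, so a polynomially growing amount of interference costs nothing in rate. If spillovers are bounded only at the doses received, the rate becomes $(D^2/n)^{s/(2s+1)}$.

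## 1 Introduction

Doss et al. (2022) test whether a causal dose-response curve is flat by smoothing doubly robust pseudo-outcomes and applying the wild bootstrap. Their $p$-values survive a misspecified nuisance model because the statistic does not respond to biases of order $n^{-1/2}$. We ask whether the same insensitivity protects against a more basic failure, that of the assumption of no interference between units.

Their application raises this question. The outcome is a hospital's readmission penalty, which is set by comparison with other hospitals. Staffing at one hospital can therefore change the penalty at any other. No sparse network describes this dependence.

For binary treatments, unknown interference can invalidate the usual standard errors (Sävje et al., 2021). We find that a smoothing test of a continuous treatment behaves differently. Throughout, outcomes are bounded, and doses are independent and unconfounded with densities bounded above and below. Interference is measured by the total spillover $D\in[1,\sqrt n]$ of one unit. There are three results.

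1. **Calibration.** Consider a test with $k\to\infty$ series terms, where $k^3\log^2n\le n$. Under our nuisance conditions it needs no correction when $D=o(k^{1/4})$. It uses neither a network nor the value of $D$ (Theorem 3.1).
2. **Sharpness.** The threshold cannot be raised. Moreover, even for $D=1$, no valid test has nontrivial average power against certain cosine alternatives of size $c/\sqrt n$ (Theorem 3.2). Some root-$n$ power must be given up.
3. **Optimality.** With known dose densities, Theorem 3.3 gives the following minimax separation rates over Hölder curves of order $s$.

| Null hypothesis | Spillover bounded at | Rate | Restrictions |
|---|---|---|---|
| Flat average curve | received and fixed doses | $n^{-2s/(4s+1)}+D/\sqrt n$ | $s>5/4$ |
| No unit responds to its own dose | received and fixed doses | $n^{-2s/(4s+1)}+\sqrt{D/n}$ | $s>7/4$; alternatives without interference |
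| Flat average curve | received doses only | $(D^2/n)^{s/(2s+1)}$ | $s>0$ |

Section 2 gives the model and the test, Section 3 the theorems, and Section 4 examples. Proofs are in the appendices.

### 1.1 Literature on smoothing tests

The statistic and its bootstrap descend from Härdle and Mammen (1993). The rate $n^{-2s/(4s+1)}$ is due to Ingster (1993), and the doubly robust construction to Kennedy et al. (2017). Other tests for dose-response curves include Huang et al. (2021), Westling (2022), Hudson et al. (2023) and Ham et al. (2026). All of these use independent observations.

In time series, smoothing is known to remove the first-order effect of weak dependence. This is the whitening by windowing principle (Hart, 1996), and it underlies the results of Neumann and Kreiss (1998) and Fan and Li (1999). Our covariance calculation is an instance of that idea. Their proofs use mixing, which our model does not provide.

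### 1.2 Literature on interference

The closest work is Sävje et al. (2021). They define the expected average treatment effect, of which our curve is the continuous analogue. They prove consistency under unknown interference and give conservative variance estimators that use a measure of its amount. Their condition counts the pairs of outcomes that share an input, so it excludes the hospital example.

Limit theorems for binary treatments are available under approximately local interference (Chin, 2018), graphon structure (Li and Wager, 2022; Park and Wager, 2026) and market equilibrium (Munro et al., 2021). Athey et al. (2018) give exact tests on a known network, and Del Prete et al. (2020) treat continuous treatments on a known network. We know of no earlier asymptotically exact dose-response test, or minimax testing rate, under unknown interference.

Our proof uses integration by parts as in Stein's method, and a resampling formula for the variance as in Chatterjee (2008). The leading term is a discrete Skorokhod integral. The normal approximation bounds of Last et al. (2022) for the Poisson analogue involve differences up to third order. Our assumption concerns only first differences, and Lemma A.2 closes that gap.

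## 2 Setup and method

### 2.1 Notation, data and setup

We condition on the covariates $L_1,\dots,L_n$. Unit $i$ has a dose $A_i\in[0,1]$ with density $\pi_i$, and an unobserved disturbance $U_i$. Put $X_i=(A_i,U_i)$ and $X=(X_1,\dots,X_n)$. We observe the doses and the outcomes
$$Y_i=y_i(X_1,\dots,X_n).$$
The functions $y_i$ are unknown, and all objects may change with $n$. Let $Y_i^a$ be the outcome when $A_i$ is set to $a$ and nothing else is changed. Define
$$\mu_i(a)=\mathbb EY_i^a,\qquad \theta(a)=\frac1n\sum_{i=1}^n\mu_i(a).$$
We test
$$H_0:\ \theta\text{ is constant}.$$
The *strong null* says that no $Y_i^a$ depends on $a$. Both hypotheses concern the effect of a unit's own dose, and both allow spillovers. For i.i.d. units, $\theta$ is the usual dose-response curve averaged over the sample covariates.

Let $X'$ be an independent copy of $X$. For $F=F(X)$, write $F^j$ for its value when $X_j$ is replaced by $X_j'$, and put $\Delta_jF=F-F^j$. The operator $\mathbb E_j$ integrates over $X_j$ only, and $d_jF=F-\mathbb E_jF$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the $L_2[0,1]$ norm of a function.

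### 2.2 Proposed method

Divide $[0,1]$ into equal bins of width $h$, and fix a degree $\ell$. Let $\phi=(\phi_1,\dots,\phi_k)^\top$ be an orthonormal basis of the piecewise polynomials of degree at most $\ell$ that integrate to zero. Thus $k\asymp1/h$. Let $\Pi$ be the projection onto this space, and put $K(a,b)=\phi(a)^\top\phi(b)$ and $[f]=\int\phi f$. We use the standard bounds
$$\|\phi(a)\|^2\le Ck,\qquad \sup_a\int|K(a,b)|\,db\le C,\qquad \Big\|f-\int f-\Pi f\Big\|\le Ck^{-s}.\tag{2.1}$$
The last holds on any fixed Hölder ball of order $s\le\ell+1$.

The test has three steps.

1. Fit $\hat\pi_i$ and $\hat\mu_i$. Put $\hat w_i=1/\hat\pi_i$ and $\hat\xi_i=\hat w_i(A_i)\{Y_i-\hat\mu_i(A_i)\}$.
2. Compute
$$\hat N=\sum_i\big\{\phi(A_i)\hat\xi_i+[\hat\mu_i]\big\},\qquad T_n=\frac{\|\hat N\|^2}{n\sqrt k}.$$
3. With independent Rademacher signs $e_i$, put
$$T_n^*=\frac{\|\sum_ie_i\phi(A_i)\hat\xi_i\|^2}{n\sqrt k},\qquad p_n=P(T_n^*\ge T_n\mid\text{data}).$$
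Reject when $p_n\le\alpha$.

The function $\phi^\top\hat N/n$ estimates $\theta-\int\theta$. So $T_n$ is a series counterpart, with unstabilized weights, of the local linear statistic of Doss et al. (2022).

### 2.3 Assumptions

Fix $c_0\in(0,1/4]$ and put $\epsilon_n=n^{-\log n}$.

**Assumption I.** The variables $A_1,U_1,\dots,A_n,U_n$ are independent, $c_0\le\pi_i\le1/c_0$, and $|y_i|\le1$.

**Assumption S.** For some $D=D_n\in[1,\sqrt n]$, every $j$ and every $a$,
$$\mathbb E\Big(\sum_{i\ne j}|\Delta_jY_i|-D\Big)_+\le\epsilon_n,\tag{S1}$$
$$\mathbb E\Big(\sum_{i\ne j}\mathbb E_i|\Delta_jY_i^a|-D\Big)_+\le\epsilon_n.\tag{S2}$$

Apart from rare events, (S1) bounds the total effect of unit $j$ on the other observed outcomes. Condition (S2) bounds its total effect on their potential outcomes at a fixed dose. Neither limits the number of units that affect a given outcome.

**Assumption E.**

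1. There are deterministic, uniformly bounded functions $\bar w_i,\bar\mu_i$, and deterministic functions $g_{m,i}$ with $\sum_m\max_i\|g_{m,i}\|_\infty^2\le1$, such that
$$\hat w_i=\bar w_i+\sum_m\hat\alpha_mg_{m,i},\qquad \hat\mu_i=\bar\mu_i+\sum_m\hat\beta_mg_{m,i},\qquad \sum_m(\hat\alpha_m^2+\hat\beta_m^2)=o_p(1).$$
2. The product bias $\hat b=n^{-1}\sum_i(\mu_i-\hat\mu_i)(\pi_i\hat w_i-1)$ satisfies $\|\hat b\|=o_p(k^{1/4}n^{-1/2})$. It lies within $o_p(n^{-1/2})$ of a deterministic subspace of $L_2$ of dimension $O(\sqrt k)$.
3. For all $a$, $\;v(a):=n^{-1}\sum_i\pi_i(a)\bar w_i(a)^2\,\mathbb E\{Y_i^a-\bar\mu_i(a)\}^2\ge c_0$.

**Remark 2.1.** The fits may use the whole sample. This matters because splitting the sample does not give independent folds under interference.

Part 1 holds if the fits are functions of $(L_i,a)\in[0,1]^{d+1}$ that stay in a Hölder ball of order above $(d+1)/2$ and converge uniformly in probability to fixed limits. By interpolation and extension to a torus, they then converge in a Sobolev norm of order $r>(d+1)/2$. One takes the $g_m$ to be trigonometric functions scaled by $c(1+|m|)^{-r}$.

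**Remark 2.2.** The norm bound in part 2 is the product rate $o\{(n\sqrt h)^{-1/2}\}$ of Doss et al. (2022). The subspace condition is an addition, which keeps the bias from aligning with the noise. It is automatic for deterministic fits, such as external fits on which we condition. It is also automatic if $\|\hat b\|=o_p(n^{-1/2})$.

Given part 1, part 2 also holds if one nuisance has a correct finite-dimensional model, with two bounded parameter derivatives and a root-$n$ estimator. The other limit may be wrong. A Taylor expansion shows that $\hat b$ is then a deterministic linear function of the parameter error, up to $o_p(n^{-1/2})$.

## 3 Main results

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Define
$$V_n=\frac2k\iint K(a,b)^2v(a)v(b)\,da\,db,\qquad \lambda_n=\frac{n\|\Pi\theta\|^2}{\sqrt{kV_n}}.$$
Under Assumptions I and E, $V_n\asymp1$. Both quantities are determined by the nuisance limits and the marginal laws of the pairs $(A_i,Y_i)$.

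**Theorem 3.1.** *Let Assumptions I, S and E hold, let $k\to\infty$, and fix $\alpha\in(0,1)$.*

*(a) If $k^3\log^2n\le n$ and $D=o(k^{1/4})$, then*
$$P(p_n\le\alpha)=\Phi(\lambda_n-z_{1-\alpha})+o(1).$$
*In particular, $p_n$ is asymptotically uniform under $H_0$.*

*(b) Suppose the strong null holds, $\hat\pi_i=\pi_i$, and the $\hat\mu_i$ are deterministic. If $k^4\log^2n\le n$ and $D=o(k^{1/2})$, then $p_n$ is asymptotically uniform.*

The limiting power is thus the same as for independent units with the same marginal laws. At $h\asymp n^{-1/5}$, the two conditions on $D$ are $o(n^{1/20})$ and $o(n^{1/10})$.

*Proof outline.* For fixed nuisance fits, write $\hat N-\mathbb E\hat N=S+R$. In $S$, each summand is centered given all the other units. The term $R$ is the random movement of the average curve caused by spillovers.

The contribution of $R$ to $\|\hat N\|^2$ under the null is $O_p(nD^2)$, while the standard deviation of $\|S\|^2$ is of order $n\sqrt k$. This gives the threshold in (a). In (b), $R$ vanishes.

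The covariance of $S$ has two parts. The diagonal terms give $k$ eigenvalues of order $n$. By (S2), the cross terms act as an integral kernel bounded by $CnD$, so their trace and Frobenius norm carry no factor of $k$.

The main step is asymptotic normality. Two integrations by parts show that $S$ behaves like a Gaussian vector with a certain random covariance matrix $M$. The usual way to prove that $M$ concentrates would need bounds on second differences of the outcomes. We partially resample the units instead, which lets us bound those terms by first differences at the cost of logarithms. $\square$

The next result shows that the limits on $D$ are necessary.

**Theorem 3.2.** *Let the doses be uniform and $1\le D\le\sqrt n$.*

*(a) There is a constant $c>0$ with the following property for all large $n$. For every $0<\rho\le cD/\sqrt n$ there are models $P_\omega$, $\omega\in[0,2\pi)$, that satisfy Assumption I, have no interference, and have $\theta(a)=\rho\cos(2\pi a+\omega)$, such that every test obeys*
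$$\sup_PP(\text{reject})\ \ge\ \frac1{2\pi}\int_0^{2\pi}P_\omega(\text{reject})\,d\omega .$$
*The supremum is over models satisfying Assumptions I and S and $H_0$.*

*(b) Take $\hat\pi_i=1$, $\hat\mu_i=0$, $k\to\infty$ and $k^3\log^2n\le n$. If $\liminf D/k^{1/4}>0$, some sequence of models satisfying Assumptions I, S, E and $H_0$ has $\liminf P(p_n\le\alpha)>\alpha$. If $\liminf D/k^{1/2}>0$, the sequence can be chosen to satisfy the strong null.*

Part (a) bears on the choice between smoothing tests and root-$n$ tests, which Doss et al. (2022) discuss in terms of power. A test whose power against the $P_\omega$ stays above $\alpha$ at amplitude $c/\sqrt n$ must over-reject under some null with $D=1$.

We now turn to optimal rates. Fix $\alpha\in(0,1/2)$ and a Hölder ball of order $s$, centered at zero and of positive radius. Given a null class and an alternative class, let $\rho_n^*$ be the infimum of the $\rho$ for which some test has both of these properties:

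- its level is at most $\alpha$ on the null class;
- its power is at least $1-\alpha$ at every member of the alternative class whose curve lies in the ball and has $\|\theta-\int\theta\|\ge\rho$.

The test may use $D$, the ball and the densities $\pi_i$.

**Theorem 3.3.** *Let all models satisfy Assumption I. The following hold for large $n$, uniformly in $1\le D\le\sqrt n$.*

*(a) Let $s>5/4$, let the null be $H_0$, and let both classes be defined by Assumption S. Then*
$$\rho_n^*\asymp n^{-2s/(4s+1)}+D/\sqrt n.$$
*If the $\pi_i$ are unknown, but deterministic bounded fits $\hat w_i,\hat\mu_i$ with $\|\hat b\|\le\beta_n$ are available for a known $\beta_n$, the upper bound holds with $\beta_n$ added.*

*(b) Let $s>7/4$. For the strong null under Assumption S, against alternatives without interference,*
$$\rho_n^*\asymp n^{-2s/(4s+1)}+\sqrt{D/n}.$$

*(c) Let $s>0$, let the null be $H_0$, and let both classes be defined by (S1) alone. Then*
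$$\rho_n^*\asymp(D^2/n)^{s/(2s+1)}.$$

*All the lower bounds use only alternatives without interference.*

In (a), the rate for independent data is retained if and only if $D=O(n^{1/(8s+2)})$. Part (c) shows that (S2) is needed for this. Without it, spillovers can concentrate on units with nearly the same dose as their source. Testing then has the estimation rate $n^{-s/(2s+1)}$ already at $D=1$.

We do not determine the rates in (a) and (b) for smaller $s$.

## 4 Hospital penalties and other examples

**Penalties set by comparison.** Give hospital $i$ a bounded score $r_i(A_i)+U_i$, where the $U_i$ have uniformly bounded densities. Let $Y_i$ indicate that this score exceeds the mean of the other scores. Redrawing $X_j$ moves every cutoff by at most $C/n$. Hence $\mathbb E_i|\Delta_jY_i^a|\le C/n$, which gives (S2).

An observed outcome can change only if its score is within $C/n$ of the overall mean. By a binomial tail bound, the probability that some interval of length $2C/n$ contains more than $\log^2n$ scores is at most $Cn(C/\log^2n)^{\log^2n}$. So Assumption S holds with $D=\log^2n$ for large $n$, although every outcome depends on every hospital.

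**Unknown networks.** If each $X_j$ enters at most $q$ other outcomes, the spillover sums are at most $2q$. No bound on in-degrees is needed.

**Peer effects.** Let $Y=f+BY$ with $|f_i(X_i)|\le1-\beta$, where the absolute row and column sums of $B$ are at most $\beta<1$. Then $D=2$ suffices.

**Markets.** Suppose each $Y_i$ depends on the others through a uniformly Lipschitz function of a sample average of bounded unit-level quantities. Then $D=O(1)$.

## Appendix A. Integration by parts and concentration

In Appendices A and B, Assumptions I and S hold and $k\le\sqrt n$. Constants do not depend on $n$, $k$ or $D$.

Write $Z\preceq z$ if $\mathbb E(Z-Cz)_+\le n^C\epsilon_n$. This relation is preserved by averages, conditional expectations and maxima over polynomially many variables. For $z\ge1$, it gives $Z\le Cz$ outside an event whose probability is smaller than every power of $n$. We apply it only to polynomially bounded variables, and we drop such events without further comment.

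We use the Efron–Stein inequality $\mathbb E\|F-\mathbb EF\|^2\le\frac12\sum_j\mathbb E\|\Delta_jF\|^2$. Since the $d_i$ are commuting orthogonal projections, we also have
$$\mathbb E(d_iF\,d_jG)=\mathbb E(d_jF\,d_iG).\tag{A.1}$$

Call $\xi=(\xi_i)$ *admissible* if $\xi_i=g_i(A_i)Y_i+\tilde g_i(A_i)$ for deterministic, uniformly bounded $g_i,\tilde g_i$. For such an array, put
$$F_i=\phi(A_i)\xi_i,\quad W_i=d_iF_i,\quad S=\sum_iW_i,\quad R=\sum_i(\mathbb E_iF_i-\mathbb EF_i),\quad Z=S+R.$$
Let $\xi_i^a$ be the value of $\xi_i$ when $A_i=a$. Then $\mathbb E_iF_i=\int\phi(a)\pi_i(a)\mathbb E_i\xi_i^a\,da$, which has norm at most $C$ by Bessel's inequality. So every $w\in\mathcal W_i:=\{W_i,\mathbb E_1W_i,\dots,\mathbb E_nW_i\}$ satisfies
$$|w^\top x|\le C\{|\phi(A_i)^\top x|+\|x\|\}\ \text{ for all }x,\qquad \|w\|\le C\sqrt k.\tag{A.2}$$
For $i\ne j$ we have $\|\Delta_jW_i\|\le C\sqrt k(|\Delta_jY_i|+\mathbb E_i|\Delta_jY_i|)$. Using (S1), and (S2) integrated over $a$, gives
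$$\delta:=\max_j\sum_i\|\Delta_jW_i\|\preceq\sqrt kD,\qquad \sum_{i\ne j}\mathbb E_i\|\Delta_jW_i\|\preceq\sqrt kD.\tag{A.3}$$
Finally, put
$$M=\sum_{i,j}(d_jW_i)(d_iW_j)^\top,\qquad \Sigma=\mathbb ESS^\top,\qquad \eta=\sqrt n\,kD^2\log n.$$
Since $d_iW_i=W_i$, (A.1) gives $\mathbb EM=\Sigma$.

**Lemma A.1.** *Let $\Psi:\mathbb R^k\to\mathbb R^k$ be twice continuously differentiable. Let $\kappa_i$ be the supremum of the operator norm of the Hessian of $w^\top\Psi$ at $x$, over $w\in\mathcal W_i$ and $\|x-S\|\le\delta$. Then*
$$\big|\mathbb ES^\top\Psi(S)-\mathbb E\langle M,\nabla\Psi(S)\rangle\big|\le2\,\mathbb E\Big(\delta^2\sum_i\kappa_i\Big).$$

*Proof.* We have $\mathbb EW_i^\top\Psi(S^i)=0$, because $S^i$ does not involve $X_i$. By Taylor's formula, $\mathbb EW_i^\top\Psi(S)$ therefore differs from
$$\sum_j\mathbb E\,W_i^\top\nabla\Psi(S)\Delta_iW_j$$
by at most $\mathbb E\delta^2\kappa_i$.

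In the $j$th term, write $W_i=d_jW_i+\mathbb E_jW_i$. The second piece vanishes for $j=i$. For $j\ne i$ we have $\mathbb E_j\Delta_iW_j=0$, so it contributes
$$\mathbb E\,(\mathbb E_jW_i)^\top\{\nabla\Psi(S)-\nabla\Psi(S^j)\}\Delta_iW_j.$$
The sum of these terms over $j$ is at most $\mathbb E\delta^2\kappa_i$ in absolute value. In the first piece, integrating over $X_i'$ turns $\Delta_iW_j$ into $d_iW_j$. Now sum over $i$. $\square$

**Lemma A.2.** $\mathbb E\|M-\Sigma\|^2+\operatorname{Var}(\operatorname{tr}M)\le C\eta^2$.

*Proof.* Divide each $W_i$ by $\sqrt k$ and put $\mathcal M=(M,\operatorname{tr}M)$. We must show that $\mathbb E\|\mathcal M-\mathbb E\mathcal M\|^2\le CnD^4\log^2n$.

**Step 1: one difference.** Fix $p$, and define the following functions of $(X,X_p')$:
$$r_i=\|\Delta_pW_i\|,\qquad c_{ij}=\|d_iW_j\|+\|(d_iW_j)^p\|.$$
They are bounded by $C$. By (A.3) and Jensen's inequality,
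$$\sum_ir_i\preceq D,\qquad \max_i\sum_jc_{ij}\preceq D,\qquad \max_i\sum_{j\notin\{i,p\}}\mathbb E_jc_{ij}\preceq D.\tag{A.4}$$
Apply the product rule to $\Delta_p\mathcal M$, and exchange $i$ and $j$ in one of the two resulting sums. This gives $\|\Delta_p\mathcal M\|\le\sqrt2\sum_{i,j}\|\Delta_pd_jW_i\|c_{ij}$.

Now $\Delta_pd_jW_i$ equals $\Delta_pW_i$ if $j\in\{i,p\}$, and equals $d_j\Delta_pW_i$ otherwise. Hence $\|\Delta_p\mathcal M\|\le\sqrt2H$, where $H=H_1+H_2$ and
$$H_1=\sum_{i,j}r_ic_{ij},\qquad H_2=\sum_i\sum_{j\notin\{i,p\}}(\mathbb E_jr_i)c_{ij}.$$
By (A.4), $H_1\preceq D^2$. Moving $\mathbb E_j$ from $r_i$ to $c_{ij}$ gives $\mathbb EH_2\le CD^2$. Also, $H\le Cn^2$ always. The term $H_2$ may have heavy tails, so these bounds are not enough for the Efron–Stein inequality.

**Step 2: partial resampling.** Fix $t\in(0,1]$. Put each $j\ne p$ in a set $\mathcal R$ independently with probability $t$. Obtain $\tilde X$ from $X$ by redrawing the coordinates in $\mathcal R$. We keep the same $X_p'$ and suppress it from the notation.

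Let $\mathcal M=\sum_I\mathcal M_I$ be the Hoeffding decomposition. Orthogonality gives
$$\mathbb E\langle\Delta_p\mathcal M(X),\Delta_p\mathcal M(\tilde X)\rangle=2\sum_{I\ni p}(1-t)^{|I|-1}\mathbb E\|\mathcal M_I\|^2.$$
Integrating over $t$ and summing over $p$ yields
$$\mathbb E\|\mathcal M-\mathbb E\mathcal M\|^2\le\sum_p\int_0^1\mathbb E\{H(X)H(\tilde X)\}\,dt.\tag{A.5}$$

**Step 3: removing $\mathbb E_j$.** For $j\notin\{i,p\}$, let $\mathcal G_j=\sigma(X,X_p',\tilde X_{-j})$ and
$$\bar c_{ij}=c_{ij}(X_j,\tilde X_{-j})+(\mathbb E_jc_{ij})(\tilde X).$$
Both $\bar c_{ij}$ and $H(X)$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the coordinate $\tilde X_j$ is a fresh draw with probability $t$ and equals $X_j$ otherwise. Therefore
$$\mathbb E\{(\mathbb E_jr_i)(\tilde X)\,c_{ij}(\tilde X)\mid\mathcal G_j\}\le(\mathbb E_jr_i)(\tilde X)\,\bar c_{ij}=\frac1t\,\mathbb E\{1_{j\in\mathcal R}\,r_i(\tilde X)\,\bar c_{ij}\mid\mathcal G_j\}.$$
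Multiplying by $H(X)$ and summing gives
$$\mathbb E\{H(X)H_2(\tilde X)\}\le\frac1t\,\mathbb E\Big\{H(X)\sum_ir_i(\tilde X)\sum_{j\in\mathcal R\setminus\{i\}}\bar c_{ij}\Big\}.$$
Given $(\tilde X,\mathcal R,X_p')$, the $X_j$ with $j\in\mathcal R$ are independent and have their original laws. So the inner sum has conditionally independent, bounded, nonnegative terms. By (A.4), its conditional mean is $\preceq D$. Bernstein's inequality bounds it by $C(D+\log n)$ for all $i$, outside an event of probability $Cn^{-10}$.

Together with Step 1, this gives
$$\mathbb E\{H(X)H(\tilde X)\}\le C\min\{t^{-1}D^4\log n,\ n^2D^2\}.$$
The integral over $t$ is at most $CD^4\log^2n$, and (A.5) completes the proof. $\square$

## Appendix B. Lemmas for the quadratic form

For an admissible array, put $v(a)=n^{-1}\sum_i\pi_i(a)\mathbb E(\xi_i^a)^2$ and define $V_n$ from this $v$ as in Section 3. Let
$$\hat\Sigma=\sum_iF_iF_i^\top,\quad \Sigma_0=\mathbb E\hat\Sigma=n\int\phi\phi^\top v,\quad \tau=\operatorname{tr}\Sigma,\quad Q(\xi)=\|Z\|^2-\operatorname{tr}\hat\Sigma.$$
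Then $\|\Sigma_0\|_{\rm op}\le Cn$ and $2\|\Sigma_0\|^2=n^2kV_n$. By (S1) and the Efron–Stein inequality,
$$\mathbb E\|\hat\Sigma-\Sigma_0\|^2+\operatorname{Var}(\operatorname{tr}\hat\Sigma)\le Cnk^2D^2\le Cn^2D^2.\tag{B.1}$$
By Chernoff's bound, every bin holds at most $Cn/k$ doses outside a negligible event. On a bin, the square of a polynomial of degree at most $\ell$ is bounded by $Ck$ times its integral over the bin. So outside that event,
$$\sum_i\{\phi(A_i)^\top x\}^2\le Cn\|x\|^2\quad\text{for all }x.\tag{B.2}$$

**Lemma B.1.** $\|\Sigma-\Sigma_0\|+|\operatorname{tr}(\Sigma-\Sigma_0)|\le CnD$.

*Proof.* The matrix $\Sigma_0-\sum_i\mathbb EW_iW_i^\top=\sum_i\mathbb E(\mathbb E_iF_i)(\mathbb E_iF_i)^\top$ is positive semidefinite, with trace at most $Cn$.

For the cross terms, let $B$ be either the identity or a matrix with $\|B\|=1$, and put $B(a,b)=\phi(a)^\top B\phi(b)$. In both cases $\iint|B(a,b)|\le C$, by (2.1) or by the Cauchy–Schwarz inequality. Using (A.1) and then (S2),
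$$\begin{aligned}\Big|\sum_{i\ne j}\mathbb EW_i^\top BW_j\Big|&=\Big|\sum_{i\ne j}\mathbb E\{B(A_i,A_j)\,d_j\xi_i\,d_i\xi_j\}\Big|\\&\le C\sum_j\mathbb E\int|B(a,A_j)|\sum_{i\ne j}\mathbb E_i|\Delta_jY_i^a|\,da\ \le\ CnD.\qquad\square\end{aligned}$$

**Lemma B.2.** $\mathbb E\|R\|^4\le Cn^2D^4$ *and* $\mathbb E(S^\top R)^2\le Cn^2D^3$.

*Proof.* Put $\varrho(t)=\phi(t)^\top R$, so that $\|\varrho\|=\|R\|$. Then
$$\Delta_j\varrho(t)=\int K(t,a)\sum_{i\ne j}\pi_i(a)\,\mathbb E_i\Delta_j\xi_i^a\,da.$$
By (2.1) and (S2), $\|\Delta_j\varrho\|_\infty\preceq D$. The Efron–Stein inequality gives $\mathbb E\|R\|^2\le CnD^2$. Applied to $\|R\|^2$, it gives $\operatorname{Var}\|R\|^2\le CnD^2\cdot nD^2$. This proves the first claim.

Next put $\varrho_i(t)=\mathbb E_i\varrho(t)$ and $u_i=\xi_i\varrho_i(A_i)$. Then
$$S^\top R=\sum_iW_i^\top d_iR+\sum_id_iu_i.$$
By (A.2), the first sum is $\preceq nD$ in absolute value. By (A.1),
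$$\mathbb E\Big(\sum_id_iu_i\Big)^2=\sum_{i,j}\mathbb E(d_ju_i\,d_iu_j)\le\sum_i\mathbb Eu_i^2+\sum_{i\ne j}\mathbb E(\Delta_ju_i)^2.$$
Since $\varrho_i$ does not involve $X_i$, we have $\mathbb Eu_i^2\le C\mathbb E\|R\|^2\le CnD^2$. The product rule gives
$$\mathbb E(\Delta_ju_i)^2\le CD^2+C\,\mathbb E\{|\Delta_jY_i|\varrho_i(A_i)^2\}.$$
Finally, $\varrho_i(a)^2\le\mathbb E_i\varrho(a)^2$, and $\mathbb E_i|\Delta_jY_i^a|$ does not involve $X_i$. Hence
$$\sum_{i\ne j}\mathbb E\{|\Delta_jY_i|\varrho_i(A_i)^2\}\le C\sum_j\int\mathbb E\Big\{\varrho(a)^2\sum_{i\ne j}\mathbb E_i|\Delta_jY_i^a|\Big\}da\le Cn^2D^3.\qquad\square$$

It follows from (B.1) and Lemmas B.1 and B.2 that
$$Q(\xi)=\|S\|^2-\tau+\mathcal E,\qquad \mathbb E\mathcal E^2\le Cn^2D^4.\tag{B.3}$$
If $R=0$, the bound improves to $Cn^2D^2$.

For a deterministic orthogonal projection $\mathsf P$ of rank $q$, Lemma B.1 gives $\operatorname{tr}(\mathsf P\Sigma)\le Cn(q+D\sqrt q)$. Therefore
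$$\mathbb E\|\mathsf PZ\|^2\le Cn(q+D^2).\tag{B.4}$$

**Lemma B.3.** *If $k^3\log^2n\le n$, then $\mathbb EQ(\xi)^2\le Cn^2(k+D^4)$. If $k^4\log^2n\le n$ and $R=0$, then $\mathbb E|Q(\xi)|\le Cn(\sqrt k+D)$.*

*Proof.* Let $\nu^2=\operatorname{Var}\|S\|^2$. Lemma B.1 gives $\tau\le Cn(k+D)$ and $\|\Sigma\|^2\le Cn^2(k+D^2)$.

Apply Lemma A.1 to $\Psi(x)=(\|x\|^2-\tau)x$. Then $\mathbb ES^\top\Psi(S)=\nu^2$ and $\kappa_i\le C\sqrt k(\|S\|+\delta)$. Since $D\le\sqrt n$, the error is at most
$$Cnk^{3/2}D^2(\sqrt\tau+\sqrt kD)\le C\eta\,n(k+D).$$
By Lemma A.2, the main term satisfies
$$\operatorname{Cov}(\operatorname{tr}M,\|S\|^2)+2\|\Sigma\|^2+2\,\mathbb ES^\top(M-\Sigma)S\le2\|\Sigma\|^2+C\eta(\nu+\tau).$$
Solving for $\nu$ gives
$$\nu^2\le C\{n^2(k+D^2)+\eta^2+\eta\,n(k+D)\}.$$

In the first case $\eta\le nD^2/\sqrt k$, so $\nu^2\le Cn^2(k+D^4)$, and (B.3) gives the claim.

In the second case $\eta\le nD^2/k$. If $D\le k$, then $\nu^2\le Cn^2(k+D^2)$, and we use (B.3) again. If $D>k$, then $\mathbb E|Q(\xi)|\le\tau+\operatorname{tr}\Sigma_0\le CnD$. $\square$

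**Lemma B.4.** *Suppose $v\ge c_0$, $k\to\infty$, $D=o(\sqrt k)$ and $\eta=o(n)$. Then $(\|S\|^2-\tau)/(n\sqrt{kV_n})$ converges in law to $N(0,1)$.*

*Proof.* Let $G\sim N(0,\Sigma)$ be independent of everything else. By Lemma B.1, $\|\Sigma\|_{\rm op}=o(n\sqrt k)$ and $2\|\Sigma\|^2=n^2kV_n\{1+o(1)\}$. Lyapunov's theorem gives the claim with $G$ in place of $S$.

It remains to compare $\mathbb Eg(S)$ with $\mathbb Eg(G)$ for
$$g(x)=f\Big(\frac{\|x\|^2-\tau}{n\sqrt k}\Big),$$
where $f$ is smooth and $f'$ has compact support. The derivatives of $g$ vanish unless $\|x\|^2\le Cnk$. Direct differentiation gives
$$\|\nabla^2g(x)\|\le\frac Cn,\qquad \|\nabla^2(w^\top\nabla g)(x)\|_{\rm op}\le\frac C{n^{3/2}}\Big(\frac{|w^\top x|}{\sqrt{nk}}+\frac{\|w\|}{\sqrt k}\Big).$$
Put $S_t=\sqrt tS+\sqrt{1-t}\,G$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb Eg(S_t)=\frac1{2\sqrt t}\mathbb ES^\top\nabla g(S_t)-\frac12\mathbb E\langle\Sigma,\nabla^2g(S_t)\rangle.$$
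Given $G$, apply Lemma A.1 to $\Psi(x)=\nabla g(\sqrt tx+\sqrt{1-t}\,G)$. The hypothesis $\eta=o(n)$ implies $kD^2\le n$ for large $n$. So on the event $\delta\le C\sqrt kD$, (A.2) gives
$$\kappa_i\le\frac{Ct}{n^{3/2}}\Big(1+\frac{|\phi(A_i)^\top S_t|}{\sqrt{nk}}\Big)1\{\|S_t\|^2\le Cnk\}.$$
By (B.2) and the Cauchy–Schwarz inequality, $\sum_i\kappa_i\le Ct/\sqrt n$. Thus, by Lemma A.2,
$$\Big|\frac d{dt}\mathbb Eg(S_t)\Big|\le\frac Cn\,\mathbb E\|M-\Sigma\|+\frac{CkD^2}{\sqrt n}\le\frac{C\eta}n\to0.$$
Integrating over $t$ finishes the proof. $\square$

## Appendix C. Proof of Theorem 3.1

We first prove (a). Let $\bar\xi_i=\bar w_i(A_i)\{Y_i-\bar\mu_i(A_i)\}$ and $\hat F_i=\phi(A_i)\hat\xi_i$. Put
$$\sigma_n=n\sqrt{kV_n},\qquad \hat Q=\|\hat N\|^2-\sum_i\|\hat F_i\|^2.$$

**Step 1: limiting nuisances.** Here $\eta/n\le D^2/\sqrt k\to0$. By Lemma B.4 and (B.3), $Q(\bar\xi)/\sigma_n$ converges in law to $N(0,1)$.

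**Step 2: fitted nuisances.** Multiply out the expansions in part 1 of Assumption E. This gives
$$\hat\xi=\bar\xi+\sum_\gamma\hat c_\gamma s_\gamma\xi^{(\gamma)}.$$
Here the $\xi^{(\gamma)}$ are admissible with common constants, the $s_\gamma$ are deterministic with $\sum s_\gamma^2\le3$, and $\sum\hat c_\gamma^2=o_p(1)$. Put $\hat Z=Z(\bar\xi)+\sum_\gamma\hat c_\gamma s_\gamma Z(\xi^{(\gamma)})$. By linearity,
$$\hat N=\hat Z+n[\theta]+n[\hat b].$$

The map $Q$ is a quadratic form in $\xi$. By polarization and Lemma B.3, its bilinear form has second moment $O(n^2k)$ on any pair of these arrays. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{\gamma,\gamma'}\hat c_\gamma\hat c_{\gamma'}s_\gamma s_{\gamma'}Q(\xi^{(\gamma)},\xi^{(\gamma')})\Big|\le\Big(\sum_\gamma\hat c_\gamma^2\Big)\Big\{\sum_{\gamma,\gamma'}s_\gamma^2s_{\gamma'}^2Q(\xi^{(\gamma)},\xi^{(\gamma')})^2\Big\}^{1/2}=o_p(\sigma_n).$$
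The term linear in $\hat c$ is bounded in the same way. Hence
$$\|\hat Z\|^2-\sum_i\|\hat F_i\|^2=Q(\bar\xi)+o_p(\sigma_n).$$
The same argument applied to (B.4) gives $\|\mathsf P\hat Z\|^2=O_p\{n(q+D^2)\}$ for deterministic projections $\mathsf P$ of rank $q$.

**Step 3: signal and bias.** We have $\|n[\theta]\|^2=\lambda_n\sigma_n$ and $\|n[\hat b]\|^2=o_p(\sigma_n)$. Taking $q=1$ gives $\hat Z^\top n[\theta]=o_p(\sigma_n)\sqrt{\lambda_n}$.

Split $\hat b$ into its projection on the subspace in Assumption E and the remainder. Use $q=O(\sqrt k)$ for the first part and $q=k$ for the second. Then
$$|\hat Z^\top n[\hat b]|\le O_p(\sqrt nk^{1/4})\,o_p(\sqrt nk^{1/4})+O_p(\sqrt{nk})\,o_p(\sqrt n)=o_p(\sigma_n).$$
Consequently,
$$\hat Q/\sigma_n=Q(\bar\xi)/\sigma_n+\lambda_n+o_p(1+\sqrt{\lambda_n}).\tag{C.1}$$

**Step 4: the bootstrap.** Let $B_{ij}=\hat F_i^\top\hat F_j$ for $i\ne j$, and $B_{ii}=0$. The event $T_n^*\ge T_n$ is the event $e^\top Be\ge\hat Q$.

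We use the following case of de Jong (1987, Theorem 5.2). If $B$ is symmetric with zero diagonal and $\|B\|_{\rm op}/\|B\|\to0$, then $e^\top Be/(\sqrt2\|B\|)$ converges in law to $N(0,1)$.

We have $\max_i|\hat\xi_i-\bar\xi_i|=o_p(1)$. So (B.2) gives $\|B\|_{\rm op}=O_p(n)$ and $\|\sum_i\hat F_i\hat F_i^\top-\hat\Sigma(\bar\xi)\|_{\rm op}=o_p(n)$. With (B.1), it follows that
$$2\|B\|^2=2\Big\|\sum_i\hat F_i\hat F_i^\top\Big\|^2-O_p(nk^2)=\sigma_n^2\{1+o_p(1)\}.$$
Applying de Jong's theorem conditionally on the data gives $p_n=1-\Phi(\hat Q/\sigma_n)+o_p(1)$. Part (a) now follows from (C.1), by considering subsequences on which $\lambda_n$ converges in $[0,\infty]$.

**Step 5: part (b).** Now $\hat\xi$ is itself admissible, and its variance function is at least $c_0-o(1)$. Since $\int\phi=0$, the strong null gives $\mathbb E_i\hat F_i=-[\hat\mu_i]$. Therefore $R=0$ and $\hat N=S$.

Also $\eta/n\le D^2/k\to0$. Lemma B.4 and the improved form of (B.3) show that $\hat Q/\sigma_n$ converges in law to $N(0,1)$. Step 4 needs only $D=o(\sqrt k)$, so it applies unchanged. $\square$

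## Appendix D. Proof of Theorem 3.2

We give two constructions in which a mixture of null models has exactly the same data law as a mixture of alternatives. Doses are uniform, and $U_i=\pm1/2$ with equal probabilities.

**Construction 1.** Let $\chi\ne0$ be a smooth complex function on $[0,1]$ with $|\chi|\le1$ and $\int\chi=\int\chi^2=0$. Take $J\le n^{1-\zeta}$ equal intervals, for a fixed $\zeta>0$. If $J>1$, choose $\chi$ with support inside $(0,1)$. For $\omega\in[0,2\pi)^J$ and $0<r\le1/2$, define
$$f_\omega(a)=r\operatorname{Re}\{e^{\mathrm i\omega_b}\chi(Ja-b+1)\}\quad\text{on the $b$th interval}.$$
Then $\int f_\omega=0$ and $\|f_\omega\|=r\|\chi\|/\sqrt2$. Its Hölder norm of order $s$ is at most $CrJ^s$.

Let $n_0=\lfloor n/2\rfloor$. The alternative $P_\omega$ is
$$Y_i=U_i+1\{i>n_0\}f_\omega(A_i).$$
It has no interference, and its curve is $(1-n_0/n)f_\omega$.

For the null, let $u_b$ equal $1$ on the left half of interval $b$, $-1$ on the right half, and $0$ elsewhere. Put
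$$\Xi_b=\sqrt{J/n_0}\sum_{j\le n_0}u_b(A_j),\qquad \varphi_b=t_0\max\{-1,\min(1,2\Xi_b)\}.$$
The $\Xi_b$ have a common symmetric law, which tends to $N(0,1)$. So $P(|\Xi_b|\ge1/2)>1/2$ for large $n$.

Thus $\mathbb E\cos\varphi_b$ equals $1$ at $t_0=0$ and is negative at $t_0=\pi$. Choose $t_0\in(0,\pi)$ at which it vanishes. By symmetry, $\mathbb Ee^{\mathrm i\varphi_b}=0$. Define $P_\omega^0$ by
$$Y_i=U_i+1\{i>n_0\}f_{\omega+\varphi}(A_i).$$
Every $\mu_i$ is zero in this model, so $H_0$ holds for every $\omega$.

Redrawing a unit $j>n_0$ changes no other outcome. Redrawing a unit $j\le n_0$ changes at most two phases, each by at most $C\sqrt{J/n}$. Every interval holds at most $2n/J$ doses, except with probability $Je^{-n/(3J)}$. So for large $n$, (S1) holds whenever
$$r\le cD\sqrt{J/n}.\tag{D.1}$$
When $J=1$, the same bound gives (S2).

Now draw $\omega$ uniformly. Given the doses, $\omega+\varphi$ is again uniform modulo $2\pi$. The mixtures of $P^0_\omega$ and of $P_\omega$ therefore give the data the same law. Taking $J=1$, $\chi(a)=e^{2\pi\mathrm ia}$ and $r=\rho/(1-n_0/n)$ proves (a).

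**Construction 2.** This uses the modular-sum device from hat-guessing puzzles. Form $\lfloor n/q\rfloor$ groups of size $q=\lfloor D\rfloor+1$, and give any leftover units $Y_i=U_i$. For $i$ in group $\mathcal C$, let
$$\text{null:}\quad Y_i=U_i+\tfrac12\cos\Big(\omega_{\mathcal C}-2\pi\sum_{j\in\mathcal C\setminus\{i\}}A_j\Big),$$
$$\text{alternative:}\quad Y_i=U_i+\tfrac12\cos(\omega_{\mathcal C}+2\pi A_i).$$
The first model satisfies the strong null and Assumption S. The second has no interference.

Draw the phases independently and uniformly. Given the doses, the shifted phases $\omega_{\mathcal C}-2\pi\sum_{j\in\mathcal C}A_j$ are again independent and uniform. So the two mixtures agree. The alternative has the curve
$$\theta_\omega(a)=\frac q{2n}\operatorname{Re}\Big(e^{2\pi\mathrm ia}\sum_{\mathcal C}e^{\mathrm i\omega_{\mathcal C}}\Big).$$
Since $n/q\to\infty$, the central limit theorem gives
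$$8n\|\theta_\omega\|^2/q\ \to\ \mathrm{Exp}(1)\quad\text{in law}.\tag{D.2}$$

**Proof of (b).** All these models have $v\ge1/4$ and $\hat b=0$. Theorem 3.1(a), with $D=1$, applies along every sequence of the alternatives. It therefore applies uniformly in $\omega$. For cosine curves, $\|\Pi\theta\|/\|\theta\|\to1$ uniformly in the phase.

If $\liminf D/k^{1/4}>0$, use (a) with $\rho=c'k^{1/4}/\sqrt n$ for a small $c'>0$. Then $\lambda_n$ is bounded away from zero, so the average power stays above $\alpha$ by a fixed amount.

If $\liminf D/\sqrt k>0$, use Construction 2. By (D.2), $\lambda_n$ is bounded away from zero with probability at least $1/2$, and it is always nonnegative. The average power again stays above $\alpha$ by a fixed amount.

In either case, some null model has rejection probability at least the average power. $\square$

## Appendix E. Proof of Theorem 3.3

**Upper bounds.** Choose $\ell\ge s-1$. When the densities are known, take $\hat w_i=1/\pi_i$, $\hat\mu_i=0$ and $\beta_n=0$. In every case $\hat\xi$ has the admissible form, and $\hat N=Z+m$ with $m=n[\theta+\hat b]$ deterministic. Thus
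$$\hat Q=Q(\hat\xi)+2Z^\top m+\|m\|^2.$$

For (a), take $k\asymp n^{2/(4s+1)}$. Since $s>5/4$, we have $k^3\log^2n\le n$ for large $n$. By Lemma B.3, (B.4) with $q=1$, and Chebyshev's inequality, with probability at least $1-\alpha$,
$$\big|\hat Q-\|m\|^2\big|\le\tfrac12\|m\|^2+Cn(\sqrt k+D^2).\tag{E.1}$$
Reject when $\hat Q>Cn(\sqrt k+D^2)+\frac32n^2\beta_n^2$. Under $H_0$ we have $\|m\|\le n\beta_n$, so the level is at most $\alpha$.

By (2.1), an alternative at distance $\rho$ has $\|m\|\ge n(\rho-Ck^{-s}-\beta_n)$. So the power is at least $1-\alpha$ once $\rho$ exceeds a large multiple of
$$k^{-s}+(k^{1/4}+D)/\sqrt n+\beta_n.$$
This is the stated rate.

For (b), use the same $k$. Since $s>7/4$, we have $k^4\log^2n\le n$ for large $n$. Under the strong null, $R=0$ and $m=0$. By the second bound of Lemma B.3, rejecting when $\hat Q>Cn(\sqrt k+D)$ has level at most $\alpha$ for large $C$. Under the alternatives, (E.1) holds with $D=1$, and the rate follows.

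For (c), (S1) and the Efron–Stein inequality give $\mathbb E\|Z\|^2\le CnkD^2$ directly, for any $k\le n$. Take $k\asymp(n/D^2)^{1/(2s+1)}$ and reject when $\|\hat N\|>C\sqrt{nk}\,D$. The separation needed is of order $k^{-s}+D\sqrt{k/n}\asymp(D^2/n)^{s/(2s+1)}$.

**Lower bounds.** The term $n^{-2s/(4s+1)}$ follows by Ingster's argument. Take uniform doses and independent outcomes $Y_i\in\{-1,1\}$. Their conditional mean is $0$ under the null and $f_\omega(A_i)$ under the alternative, with $\omega$ uniform.

For independent $\omega$ and $\omega'$, the inner product $\langle f_\omega,f_{\omega'}\rangle$ is a sum of $J$ independent centered terms, each bounded by $r^2/J$. By Hoeffding's lemma, the likelihood ratio of the mixture has second moment
$$\mathbb E(1+\langle f_\omega,f_{\omega'}\rangle)^n\le\exp\{n^2r^4/(2J)\}.$$
Take $J\asymp n^{2/(4s+1)}$ and $r=cJ^{-s}$. For small $c$, the curves lie in the ball and the total variation distance is below $1-2\alpha$. So no test has both errors at most $\alpha$.

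The term $D/\sqrt n$ in (a) follows from Theorem 3.2(a), with $c$ small enough that the cosines lie in the ball.

For (b), use Construction 2. By (D.2), for any $\varepsilon>0$ there is a $c>0$ such that, with probability at least $1-\varepsilon$, the curve $\theta_\omega$ lies in the ball and has norm at least $c\sqrt{D/n}$. A test with both errors at most $\alpha$ would give $(1-\varepsilon)(1-\alpha)\le\alpha$. This is false for small $\varepsilon$.

For (c), use Construction 1 with $J=\lceil(n/D^2)^{1/(2s+1)}\rceil$ and $r=cJ^{-s}$. For small $c$, (D.1) holds and every alternative lies in the ball. Each is at distance of order $(D^2/n)^{s/(2s+1)}$ from the constants. The two mixtures coincide, so any test of level $\alpha$ has average power at most $\alpha<1-\alpha$. $\square$
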